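\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newdefinition{example}{Example}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}
\newcommand{\re}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\begin{frontmatter}

\title{An Exact and Incrementally Stable Sliding Algorithm of Any Order Applied to Trajectory Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Higher-order sliding algorithms are exact while their input respects a design bound. This paper asks whether such an algorithm can also forget its initial state when the bound is violated or the measurement is noisy. For the Super-Twisting Algorithm (STA), its usual $\delta$-approximations and Levant's differentiators, we show that every choice of constant positive gains admits a periodic input with an unstable periodic response. We then remove this obstruction with one additional state: a time constant that rises with the error but cannot fall faster than unit rate. The resulting algorithm has closed-form gains for every order $n\ge2$. For every continuous input, any two of its solutions started with positive time constants approach each other at an assigned exponential rate. It is exact in finite time if the $n$-th derivative of the input is bounded by a constant smaller than the relay amplitude, and its accuracy under small noise has the optimal order. For $n=2$ and a sufficiently large rate parameter, it gives a continuous tracking controller that is exact and incrementally stable for a class of uncertain linear minimum phase plants with measured velocity and exogenous disturbances.
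\end{abstract}

\begin{highlights}
\item Memoryless sliding algorithms of super-twisting type have unstable forced responses, whatever their constant gains.
\item Limiting the rate of decrease of one dynamic time constant gives exponential incremental stability for all continuous inputs, at every order.
\item Exactness and the optimal order of noise accuracy are retained, with explicit gains and an explicit settling time bound.
\item The tracking controller needs no upper bound on the constant high-frequency gain.
\end{highlights}

\end{frontmatter}

\section{Introduction}

The Super-Twisting Algorithm (STA) \cite{Levant93,Levant98} rejects Lipschitz disturbances exactly with a continuous control signal. Its higher-order versions \cite{Levant03} are the standard exact differentiators. Their convergence is well understood through Lyapunov functions and gain conditions \cite{Moreno12,Cruz19,Seeber24,Zapf26}. These results compare a solution with the ideal sliding motion.

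In applications that motion is often unavailable: a gust exceeds the design bound, the measurement is noisy, or the algorithm has been smoothed. The theory then gives a residual set, but does not say whether two runs under the same disturbance will agree. The property that guarantees this is incremental stability, studied also under the names of contraction and convergence \cite{Lohmiller98,Angeli02,Pavlov06}. It makes the steady state a function of the input alone, and so excludes coexisting responses and subharmonics. For this reason it is a design requirement in variable gain motion control \cite{Wouw08}.

First-order sliding modes can have this property, because the relay is a monotone operator \cite{Brogliato20,Fiore16}. Much less is known at higher order. Periodic responses of the under-tuned STA are studied in \cite{Papa22}. The exact differentiator of \cite{Seeber23} forgets the remote past by construction, but it stores a whole window of the input and estimates only the first derivative. To our knowledge, no finite-dimensional exact algorithm of order two or more has been shown to be incrementally stable for all inputs.

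Our starting point is the Dynamic Smooth Sliding Control (DSSC) of Peixoto, Serrantola and Lizarralde \cite{PSL23}, which extends the smooth sliding control of Hsu \cite{Hsu97}. They observed that a PI law turns into an approximation of the STA when its time constants become \emph{dynamic functions} proportional to $|\sigma|^{1/2}+\delta$, where $\sigma$ is the error. They left other dynamic functions for future investigation. This viewpoint exposes the time constant as a signal in its own right, which can be given dynamics.

The contributions are:
(i) a proof that a broad class of memoryless algorithms, including the STA and its $\delta$-approximations, is not incrementally stable (Theorem~\ref{thm:neg});
(ii) an algorithm of any order $n\geq2$, with $n+1$ states, that is exponentially incrementally stable for every continuous input (Theorem~\ref{thm:inc});
(iii) its exactness for inputs whose $n$-th derivative is bounded by a constant smaller than the relay amplitude, and its accuracy under small noise (Theorem~\ref{thm:exact}); and
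(iv) an exact and incrementally stable tracking controller for the uncertain plant of \cite{PSL23} when the disturbance is exogenous (Theorem~\ref{thm:plant}).

Several ingredients are known. Gains that are inverse powers of a time-to-go appear in Korobov's method \cite{Korobov79}, in implicit Lyapunov designs \cite{Polyakov15} and in prescribed-time observers \cite{Holloway19}. Laguerre polynomials appear in prescribed-time boundary control \cite{Espitia19}, and output-driven gain dynamics in \cite{Praly03}. Our update law is a Skorokhod reflection \cite{Skorokhod61}. What is new is their combination and the incremental Lyapunov function (\ref{eq:D}).

\subsection{Notations and Terminologies}

A vector $x\in\re^n$ is identified with the polynomial $x(s)=\sum_{i=1}^n x_is^{n-i}$. The symbols $C,C_1,C_2$ denote positive constants that depend only on $n$, and $C$ may change between occurrences. A tilde marks the second of two solutions. A system is \emph{incrementally stable} for a given input if its solutions are Lyapunov stable with respect to their initial states and converge to each other.

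\section{Problem Formulation}

Let $n\ge2$ and let $f:[0,\infty)\to\re$ be a measured signal. We consider algorithms of the form
\begin{equation}
\dot z_i=z_{i+1}+\phi_i\quad(i=1,\dots,n),\qquad z_{n+1}:=0,\qquad \sigma:=f-z_1,
\label{eq:chain}
\end{equation}
where the injections $\phi_i$ are generated causally from $\sigma$. The state $z_i$ estimates $f^{(i-1)}$. For $n=2$ and $\dot f=d$, (\ref{eq:chain}) is also the control loop $\dot\sigma=u+d$ under the nonlinear PI law $u=-\phi_1-z_2$.

The application is the plant of \cite{PSL23} with an exogenous disturbance,
\begin{equation}
\dot\eta=A_\eta\eta+B_\eta\dot y,\qquad
\ddot y=-a_p\dot y-C_\eta\eta+k_p[u+d(t)].
\label{eq:plant}
\end{equation}
In \cite{PSL23} it models one axis of a multirotor with inner velocity loops. The state $\eta$ is not measured.

\subsection{Objective}

We seek one algorithm with two properties. It should be \emph{exact}: $z_i=f^{(i-1)}$ after a finite time whenever $|f^{(n)}|\le L$. It should also be incrementally stable for \emph{every} continuous $f$. For (\ref{eq:plant}), we seek the corresponding two properties with a continuous control.

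\subsection{Main Assumptions and Error Dynamics}

The following assumptions are used only in Section~\ref{sec:app}.
\begin{description}
\item[(A1)] The parameters of (\ref{eq:plant}) are constant, $A_\eta$ is Hurwitz, and $k_p\ge\underline k_p$ for a known $\underline k_p>0$.
\item[(A2)] The disturbance $d$ is measurable and locally bounded. The reference $y_m$ has a locally Lipschitz derivative. The measurement noise $\nu$ is continuous.
\end{description}
For the plant, put $e:=y-y_m$ and $\sigma:=\dot e+l_0e$ with $l_0>0$. The controller measures $\sigma_\nu:=\sigma+\nu$. With $\chi:=(e,\eta)$ and $a_0:=l_0-a_p$,
\begin{equation}
\dot\chi=A_\chi\chi+B_\chi\sigma+d_\chi(t),\qquad
\dot\sigma=a_0\sigma+C_\chi\chi+k_pu+d_\sigma(t),
\label{eq:err}
\end{equation}
where $d_\chi$ and $d_\sigma$ are determined by $d$ and $y_m$, and
\[
A_\chi=\begin{bmatrix}-l_0&0\\-l_0B_\eta&A_\eta\end{bmatrix},\qquad
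B_\chi=\begin{bmatrix}1\\B_\eta\end{bmatrix},\qquad
C_\chi=-\begin{bmatrix}l_0a_0&C_\eta\end{bmatrix}.
\]
The matrix $A_\chi$ is Hurwitz.

\section{Memoryless Dynamic Functions}

When the dynamic functions of the DSSC depend only on the present value of $\sigma$, the synthesized law has injections $\phi_i=\phi_i(\sigma)$ \cite[Section~4]{PSL23}. Such laws meet the following obstruction.

\begin{thm}\label{thm:neg}
In (\ref{eq:chain}), let $\phi_i=\phi_i(\sigma)$ be odd functions of class $C^1$ on $(0,\infty)$, with $\phi_1,\dots,\phi_{n-1}$ continuous at zero. Assume one of the following:
\begin{enumerate}
\item[(i)] the limit $\phi_n(0^+)$ exists and is finite and nonzero;
\item[(ii)] all $\phi_i$ are $C^1$ on $\re$, $\phi_n'(0)\ne0$, and all $\phi_i'(\sigma)\to0$ as $\sigma\to\infty$.
\end{enumerate}
Then there is a periodic input $f$, with Lipschitz derivative, for which (\ref{eq:chain}) has an unstable periodic solution.
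\end{thm}
\begin{pf}
The input moves $\sigma$ quickly between two regions with very different incremental gains. See \ref{ap:neg}. \qed
\end{pf}

\begin{example}{\bf (STA and Levant's Differentiators)}
The injections $\phi_i=c_i|\sigma|^{1-i/n}\operatorname{sgn}\sigma$ satisfy (i) for all $c_i>0$, also when linear terms are added. The jump in (i) cannot be removed without losing exactness: if all $\phi_i$ are continuous, then $\sigma\equiv0$ forces $\dot z_n=0$.
\end{example}

\begin{example}{\bf ($\delta$-Approximations)}
The approximations of the standard STA in \cite[Examples~3 and~4]{PSL23} satisfy (ii) for every $\delta>0$ and all positive gains. One of them has $\phi_1'=c_1/(|\sigma|^{1/2}+\delta)$ and $\phi_2=c_2\sigma/(|\sigma|^{1/2}+\delta)^2$.
\end{example}

\section{A Dynamic Function with Memory}

The instability in Theorem~\ref{thm:neg} uses a sudden rise of the gain as $\sigma$ approaches zero. We therefore limit the rate at which the time constant may fall.

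\subsection{The Algorithm}

The design parameters are a relay amplitude $\varrho>0$, a rate $\lambda>0$ and an optional floor $\delta\ge0$. Define
\begin{equation}
p_k(s):=\sum_{j=0}^k\binom kj\frac{s^j}{(j+1)!},\qquad
w_k(\tau):=p_k(-\lambda\tau),\qquad
\kappa_i:=\binom ni\frac{(n+1)!}{(n+1-i)!}.
\label{eq:p}
\end{equation}
The gains $\kappa_i$ are $(6,6)$ for $n=2$, $(12,36,24)$ for $n=3$ and $(20,120,240,120)$ for $n=4$. The polynomial $(k+1)p_k(-s)$ is the Laguerre polynomial $L_k^{(1)}(s)$, so the zeros of $w_n$ are positive. Let $\tau_*$ be the smallest one and take $\delta<\tau_*$. Put
\begin{equation}
\Phi(\tau):=\frac{\varrho\,\tau^n}{(n+1)!\,w_n(\tau)},\qquad
\psi(\sigma):=\max\{\delta,\Phi^{-1}(|\sigma|)\}.
\label{eq:Phi}
\end{equation}
Here $\Phi$ is an increasing bijection from $[0,\tau_*)$ onto $[0,\infty)$. Given $\tau_0\in[0,\tau_*)$, the algorithm is
\begin{align}
\dot z_i&=z_{i+1}+\kappa_i\,\sigma/\tau^i\qquad(i=1,\dots,n),\qquad\sigma=f-z_1,\label{eq:alg}\\
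\tau(t)&=\max\Big\{\tau_0-t,\ \max_{0\le t'\le t}\big[\psi(\sigma(t'))-(t-t')\big]\Big\}.\label{eq:tau}
\end{align}

Thus $\dot\tau=-1$ while $\tau>\psi(\sigma)$, and $\tau$ is pushed up just enough to keep $\tau\ge\psi(\sigma)$. This is a peak detector with one scalar state. We use three of its properties:
\begin{itemize}
\item $|\sigma|\le\Phi(\tau)$ and $\delta\le\tau<\tau_*$;
\item $t+\tau(t)$ is continuous and nondecreasing;
\item $t+\tau(t)$ is locally constant where $\tau>\psi(\sigma)$.
\end{itemize}

If $\delta=0$, then $\tau$ may vanish, and in that case $\sigma=0$. Since $|\kappa_n\sigma/\tau^n|\le\varrho/w_n(\tau)$, the Filippov convention at $\tau=0$ is as follows: the first $n-1$ injections are zero, and the last takes any value in $[-\varrho,\varrho]$. A \emph{solution} is a pair $(z,\tau)$, with $z$ locally absolutely continuous, that satisfies (\ref{eq:tau}) everywhere and (\ref{eq:alg}) almost everywhere.

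\begin{example}{\bf (Order Two)}\label{ex:two}
For $n=2$ one has $\tau_*=(3-\sqrt3)/\lambda$ and
\[
\frac1{\Phi^{-1}(|\sigma|)}=\frac\lambda2+\sqrt{\frac{\lambda^2}{12}+\frac{\varrho}{6|\sigma|}}.
\]
Let $\delta=0$. While $\tau=\psi(\sigma)$, the injections behave for small $\sigma$ like $\sqrt{6\varrho|\sigma|}\operatorname{sgn}\sigma$ and $\varrho\operatorname{sgn}\sigma$, which is an STA. While $\tau>\psi(\sigma)$, they are linear with time-varying gains.
\end{example}

\subsection{An Incremental Lyapunov Function}

For two states $(z,\tau)$ and $(\tilde z,\tilde\tau)$, put
\[
x:=\tilde z-z,\qquad S:=\max\{\tau,\tilde\tau\},\qquad T:=\min\{\tau,\tilde\tau\}.
\]
If $S>0$, every polynomial $Q$ of degree less than $n$ has \emph{coordinates} $[Q]_k$ defined by $Q(s)=\sum_{k=0}^{n-1}[Q]_k\,p_k(Ss)$. Define
\begin{equation}
\beta:=\frac{n\varrho}{n+1}\frac{w_{n-1}}{w_n^2},\qquad
B(s):=\int_T^S\beta(\xi)\,p_{n-1}(\xi s)\,\dd\xi,
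\label{eq:B}
\end{equation}
and
\begin{equation}
D:=\sum_{k=0}^{n-1}w_k(S)\max\big\{|[x]_k|,\,[B]_k\big\}.
\label{eq:D}
\end{equation}
The function $D$ depends on the two states but not on the input. On $\{S>0\}$ it is locally Lipschitz, and by (\ref{eq:lower}) below it vanishes exactly when the states coincide. We write $D(t)$ for its value along two solutions.

\section{Convergence Results}

Measure the distance between two solutions by
\[
\mathcal E:=\varrho|\tau-\tilde\tau|+\sum_{i=1}^n\lambda^{n-i}|z_i-\tilde z_i|.
\]

\begin{thm}\label{thm:inc}
Let $n\ge2$, $\varrho>0$, $\lambda>0$ and $\delta\in[0,\tau_*)$. Let $f$ be any continuous function.
\begin{enumerate}
\item[(a)] For each $(z(0),\tau_0)$, the system (\ref{eq:alg})--(\ref{eq:tau}) has a unique solution on $[0,\infty)$.
\item[(b)] Any two solutions with $S(0)>0$ satisfy
\begin{equation}
\mathcal E(t)\le C\,D(0)\,e^{-\lambda t},\qquad t\ge0.
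\label{eq:main}
\end{equation}
If $f$ is periodic, all solutions with $\tau(0)>0$ converge exponentially to one function with the same period.
\item[(c)] Let the second solution have instead a continuous input $\tilde f$ with $|f-\tilde f|\le N$, and a floor $\tilde\delta$. If
\[
h:=\max\big\{\delta,\ \tilde\delta,\ (N/(\lambda\varrho))^{1/(n+1)}\big\}\in(0,\tau_*/4],
\]
then $\limsup_{t\to\infty}\mathcal E(t)\le C\varrho h$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:exact}
Let $f=f_0+\nu$, where $f_0^{(n-1)}$ is Lipschitz with constant $L<\varrho$, and $\nu$ is continuous with $|\nu|\le N$. Let $\tau_0>0$ and $\varepsilon:=\varrho-\max\{L,\varrho/(n+1)\}$.
\begin{enumerate}
\item[(a)] If $N=\delta=0$, then $\tau=0$ and $z_i=f_0^{(i-1)}$ for all $i$ and all
\[
t\ge\frac1\lambda\ln\Big(1+\frac{\lambda D(0)}\varepsilon\Big).
\]
Here $D(0)$ is computed with $\tilde z_i=f_0^{(i-1)}(0)$ and $\tilde\tau=0$.
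\item[(b)] There is a constant $C_2$ such that, if $h:=\max\{\delta,(C_2N/\varepsilon)^{1/n}\}\in(0,\tau_*/4]$, then after a finite time
\[
\tau\le Ch,\qquad |z_i-f_0^{(i-1)}|\le C\varrho\,h^{n+1-i}\quad(i=1,\dots,n).
\]
\end{enumerate}
\end{thm}

\begin{pf}
In the coordinates $[\,\cdot\,]_k$, the difference of two solutions evolves like a signed mass in a birth and death chain. The passage of time moves mass upward, and a push on $S$ moves it downward. Unequal time constants create mass, but the loss at the top level compensates for it. This gives $\dd D\le-\lambda D\,\dd t$. The complete proofs are in \ref{ap:aux} and \ref{ap:main}. \qed
\end{pf}

\begin{rmk}{\bf (Sharpness)}
While $\sigma\equiv0$ one has $|\dot z_n|\le\varrho$, so exactness is impossible for $L>\varrho$. The single set of gains (\ref{eq:p}) covers every $L<\varrho$. For $\delta=0$, the error in Theorem~\ref{thm:exact}(b) has order $N^{(n+1-i)/n}$, which no differentiator can improve \cite{Levant98,Levant03}. The exponent in Theorem~\ref{thm:inc}(c) holds around arbitrary continuous inputs, and we do not claim that it is optimal.
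\end{rmk}

\begin{rmk}{\bf (Smoothing)}
Take $N=0$ and $\tilde\delta=0$ in Theorem~\ref{thm:inc}(c). The smoothed algorithm is then ultimately within $\mathcal O(\delta)$ of the exact one, uniformly over all continuous inputs.
\end{rmk}

\section{Application: Trajectory Tracking}\label{sec:app}

For the plant (\ref{eq:plant}), use the PI law
\begin{equation}
u=-\frac1{\underline k_p}\Big(\frac{6\sigma_\nu}\tau+v\Big),\qquad
\dot v=\frac{6\sigma_\nu}{\tau^2}.
\label{eq:ctrl}
\end{equation}
Here $\tau$ is generated from $\sigma_\nu$ by (\ref{eq:tau}) with $n=2$, as in Example~\ref{ex:two}. The convention at $\tau=0$ is the same as before. Let $\eta_m$ solve $\dot\eta_m=A_\eta\eta_m+B_\eta\dot y_m$ with $\eta_m(0)=0$. The control that gives perfect tracking is
\[
u_{eq}:=(\ddot y_m+a_p\dot y_m+C_\eta\eta_m)/k_p-d.
\]

\begin{thm}\label{thm:plant}
Assume (A1)--(A2). There are $\lambda_0,\alpha>0$, depending only on $l_0,a_p,A_\eta,B_\eta,C_\eta$, such that the following hold for all $\lambda\ge\lambda_0$, $\varrho>0$, $\delta\in[0,\tau_*)$ and $k_p\ge\underline k_p$.
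\begin{enumerate}
\item[(a)] From every initial state with $\tau_0>0$, the closed loop has a unique solution on $[0,\infty)$, and $u$ is continuous.
\item[(b)] For two such solutions with the same $d,\nu,y_m$, the differences in $y,\dot y,\eta,v,\tau,u$ are bounded by $M_0e^{-\alpha t}$. The constant $M_0$ depends only on the parameters and the two initial states, and tends to zero as one of these states tends to the other. If $d,\nu,y_m$ have a common period, all these solutions converge to one function with that period.
\item[(c)] If $\delta=0$, $\nu=0$ and $\underline k_pu_{eq}$ is Lipschitz with constant $L<\varrho$, then $\sigma\equiv0$ after a finite time, and $e\to0$ exponentially.
\end{enumerate}
The constants $\lambda_0,\alpha$ can be chosen uniformly over compact sets of parameters with $A_\eta$ Hurwitz.
\end{thm}
\begin{pf}
The unknown $k_p$ changes the effective gains, so a variant of (\ref{eq:D}) is needed. The inverse dynamics is then handled by a small-gain argument, as in \cite{PSL23}. See \ref{ap:plant}. \qed
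\end{pf}

\section{Conclusion}

Exactness at higher order is compatible with exponential incremental stability for all continuous inputs. The standard memoryless algorithms do not have both properties, but one rate-limited time constant provides them at every order. At order two they persist in closed loop with an unknown constant high-frequency gain and uncertain linear inverse dynamics. We have not treated the nonlinear state-dependent disturbances allowed in \cite{PSL23}, unmodelled actuator dynamics or sampling, and we report no experiments.

\appendix

\section{Proof of Theorem~\ref{thm:neg}}\label{ap:neg}

Let $\sigma^*$ be a $C^1$ function with $\sigma^*(t+P)=-\sigma^*(t)$. An antiperiodic function has a unique antiperiodic primitive. Hence $\dot z_i^*=z_{i+1}^*+\phi_i(\sigma^*)$ has an antiperiodic solution, and this solves (\ref{eq:chain}) for $f:=\sigma^*+z_1^*$.

Let $M$ be the transition matrix of the linearization over $[0,P]$. By oddness, the monodromy matrix is $M^2$. It suffices to obtain $|\operatorname{tr}M|>n$ with a $C^1$ period map, since $M$ then has an eigenvalue outside the unit circle.

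Where $\phi$ is $C^1$, the Jacobian is $A(\sigma)=A_0-\phi'(\sigma)\mathbf e_1^T$. Here $A_0$ is the upper shift matrix and $\mathbf e_i$ are the unit vectors. On $[0,P]$, let $\sigma^*$ do the following in turn: move quickly from $-R$ to an arc near zero, follow that arc, move quickly to $R$, and stay at $R$ for a time $H$. Let $\Gamma$ be the transition matrix of the arc. The quick moves can be taken smooth and within fixed compact sets on which $A$ is bounded. As their durations tend to zero, $M\to e^{HA(R)}\Gamma$.

\medskip
{\bf Case (ii).}
Let the arc be $\sigma^*=0$ for a short time $h$. Then $\Gamma=e^{hA(0)}$ and $\Gamma_{n1}=-h\phi_n'(0)+\mathcal O(h^2)\ne0$. So $\operatorname{tr}(e^{HA_0}\Gamma)$ is a polynomial of degree $n-1$ in $H$, and its modulus exceeds $n$ for large $H$. Fix such an $H$ and then take $R$ large, using $A(R)\to A_0$.

\medskip
{\bf Case (i).}
Fix $R>0$ and a small $H>0$, so that
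\[
(e^{HA(R)})_{1n}=H^{n-1}/(n-1)!+\mathcal O(H^n)\ne0.
\]
Take a solution with zero input that crosses $\sigma=0$ at speed $c>0$, and let the arc be its part with $|\sigma|\le\epsilon$. On this arc $f$ is a polynomial of degree less than $n$. Such an input only translates the solutions, so $\Gamma$ can be computed with zero input.

Use $\sigma$ as the independent variable. The equations for $(t,z_2,\dots,z_n)$ have right-hand sides that are bounded and measurable in $\sigma$, and smooth in the state with bounded derivatives. The passage map from $\sigma=-\epsilon$ to $\sigma=\epsilon$ is therefore $C^1$, and its derivative tends to the identity as $\epsilon\to0$. The vector field jumps by $2\phi_n(0^+)\mathbf e_n$. Returning to variations at fixed time gives the saltation matrix
\[
\lim_{\epsilon\to0}\Gamma=I-\frac{2\phi_n(0^+)}c\,\mathbf e_n\mathbf e_1^T.
\]
The limiting trace is $\operatorname{tr}e^{HA(R)}-2\phi_n(0^+)(e^{HA(R)})_{1n}/c$. Choose first $c$ and then $\epsilon$ small.

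\medskip
In both cases $\dot f=\dot\sigma^*+z_2^*+\phi_1(\sigma^*)$ is continuous and is Lipschitz on each of the finitely many pieces. Hence it is Lipschitz. \qed

\section{Auxiliary Identities and Bounds}\label{ap:aux}

\subsection{The Polynomials}

Comparing coefficients in (\ref{eq:p}) gives
\begin{gather}
sp_k'=k(p_k-p_{k-1}),\qquad s(p_k+p_k')=(k+2)(p_{k+1}-p_k),\label{eq:id}\\
p_k(\vartheta s)=\sum_{j=0}^k\binom kj\vartheta^j(1-\vartheta)^{k-j}p_j(s).\label{eq:thin}
\end{gather}
By (\ref{eq:thin}), \emph{$p_{n-1}(\xi s)$ has nonnegative coordinates whenever $0\le\xi\le S$}. In particular, $[B]_k\ge0$.

The zeros of $L_k^{(1)}$ are simple and positive, and those of consecutive degrees strictly interlace \cite[Section~3.3]{Szego}. Write $w_n=\prod_j(1-\tau/\tau_j)$ and note that $w_k'(0)=-k\lambda/2$. It follows that:
\begin{itemize}
\item $\lambda\tau_*\le2$, and $1/C\le w_k\le1$ on $[0,\tau_*]$ for $k<n$;
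\item $w_n\ge2^{-n}$ on $[0,\tau_*/2]$, and $-w_n'/w_n\ge n\lambda/2$ on $[0,\tau_*)$.
\end{itemize}
Interlacing also shows that $r:=w_{n-1}/w_n$ is a positive combination of the functions $(1-\tau/\tau_j)^{-1}$. Hence $r$ is log-convex on $[0,\tau_*)$. Since $r(0)=1$ and $r'(0)=\lambda/2$,
\begin{equation}
r'/r\ge\lambda/2,\qquad r\ge1+\lambda\tau/2.
\label{eq:r}
\end{equation}

Introduce
\[
K_\tau(s):=s^n+\sum_{i=1}^n\kappa_i\tau^{-i}s^{n-i}=(n+1)!\,\tau^{-n}p_n(\tau s).
\]
From (\ref{eq:Phi}), (\ref{eq:B}) and (\ref{eq:id}),
\begin{equation}
K_\tau(-\lambda)=\frac\varrho{\Phi(\tau)},\qquad
\partial_\tau K_\tau=-\frac{n\,(n+1)!}{\tau^{n+1}}\,p_{n-1}(\tau s),\qquad
\Phi'=\frac{\tau^{n-1}\beta}{n!}.
\label{eq:K}
\end{equation}
If $Q$ has degree less than $n$ and $Q_1$ is its coefficient of $s^{n-1}$, then
\[
[Q]_{n-1}=n!\,Q_1/S^{n-1},\qquad Q(-\lambda)=\sum_kw_k(S)[Q]_k.
\]
By (\ref{eq:K}), $B_1=\Phi(S)-\Phi(T)$. Also $D\ge B(-\lambda)=\frac{n\varrho}{n+1}\int_T^Sr^2$. Together with the lower bound on $w_k$, this gives
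\begin{equation}
|x_i|\le CS^{n-i}D,\qquad \varrho(S-T)\le2D,\qquad \mathcal E\le CD.
\label{eq:lower}
\end{equation}

\subsection{The Main Inequality}

Consider two solutions with continuous inputs $f,\tilde f$, where $|f-\tilde f|\le N$, and with floors $\delta,\tilde\delta$. The functions $\theta_S:=t+S$ and $\theta_T:=t+T$ are continuous and nondecreasing, but need not be absolutely continuous. We therefore use $t+\theta_S+\theta_T$ as the parameter. On $\{S>0\}$, all the functions differentiated below are locally Lipschitz in this parameter, and relations between differentials hold almost everywhere in it. We use the fact that two Lipschitz functions have equal derivatives almost everywhere on the set where they coincide.

Put $a_k:=|[x]_k|$ for $k<n-1$, and $a_{n-1}:=n!\,(|x_1|+N)/S^{n-1}$. Put
\[
b_k:=[B]_k,\qquad m_k:=\max\{a_k,b_k\},\qquad D_N:=\sum_kw_k(S)\,m_k.
\]
Then $D_N\ge D$, with equality if $N=0$.

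\begin{lem}\label{lem:key}
Consider an interval on which $S>0$, and on which either $\delta=\tilde\delta$ or $S>\max\{\delta,\tilde\delta\}$. There,
\begin{equation}
\dd D_N\le-(\lambda D_N+\varepsilon)\,\dd t+C_1NS^{-n}(\dd t+\dd\theta_S)
\label{eq:key}
\end{equation}
holds with $\varepsilon=0$. If $\tilde\tau\equiv0$ and $|\dot{\tilde z}_n|\le L<\varrho$, it holds with $\varepsilon=\varrho-\max\{L,\varrho/(n+1)\}$.
\end{lem}

\begin{pf}
{\bf Step 1: coordinates.}
Suppose that $\dd Q=(sQ-Q_1K_S)\,\dd t+\dd Z$, and let $c=[Q]$. Differentiate $Q=\sum_kc_kp_k(Ss)$, using $\dd S=\dd\theta_S-\dd t$ and (\ref{eq:id}). The term in $p_n$ cancels against $Q_1K_S=(n+1)c_{n-1}p_n(Ss)/S$. What remains is $\dd c=\mathcal Lc+[\dd Z]$, where
\[
(\mathcal Lc)_k:=\frac{(k+1)c_{k-1}-(k+2)c_k}S\,\dd t+\frac{(k+1)c_{k+1}-kc_k}S\,\dd\theta_S
\]
and $c_{-1}=c_n=0$. The off-diagonal coefficients of $\mathcal L$ are nonnegative. Evaluating (\ref{eq:id}) at $-\lambda S$ gives, for every vector $m$,
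\begin{equation}
\sum_k\big[m_k\,\dd w_k+w_k(\mathcal Lm)_k\big]
=-\Big[\lambda\sum_kw_km_k+\frac{(n+1)w_n}S\,m_{n-1}\Big]\dd t,
\label{eq:mass}
\end{equation}
with all $w_k$ evaluated at $S$.

\medskip
{\bf Step 2: the difference $x$.}
By symmetry, consider times at which $S=\tau$. Since $\sigma-\tilde\sigma=x_1+f-\tilde f$ and $|\tilde\sigma|\le\Phi(T)$, subtracting the two copies of (\ref{eq:alg}) gives
\[
\dot x=sx-x_1K_S+\zeta F-(f-\tilde f)(K_S-s^n),\qquad |\zeta|\le1,
\]
where $F:=\Phi(T)(K_T-K_S)$. At $T=0$ this holds with the limiting value $F=\varrho$. By (\ref{eq:K}) and (\ref{eq:thin}),
\begin{equation}
[F]_k\ge0,\qquad F(-\lambda)=\varrho\,\big(1-\Phi(T)/\Phi(S)\big).
\label{eq:F}
\end{equation}
The coordinates of $K_S-s^n$ are constants times $S^{-n}$. The term $n!\,N/S^{n-1}$ in $a_{n-1}$ contributes at most $CNS^{-n}(\dd t+\dd\theta_S)$ in modulus to $\dd a$ and to $\mathcal La$. Hence
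\begin{equation}
\dd a_k\le(\mathcal La)_k+[F]_k\,\dd t+CNS^{-n}(\dd t+\dd\theta_S).
\label{eq:a}
\end{equation}

\medskip
{\bf Step 3: the polynomial $B$.}
Let $E(\xi):=\int_0^\xi\beta(\xi')p_{n-1}(\xi's)\,\dd\xi'$, so that $B=E(S)-E(T)$. Put
\[
R(\xi):=-E'(\xi)-sE(\xi)+\Phi(\xi)K_\xi,
\]
which extends continuously to $\xi=0$. By (\ref{eq:id}) and (\ref{eq:K}), the terms in $p_n$ cancel in $R'$, and
\[
R'(\xi)=\Big[-\beta'+\frac{(n+1)\beta}\xi\Big(1-\frac1r\Big)\Big]p_{n-1}(\xi s).
\]
The second identity in (\ref{eq:id}) gives $(n+1)(1-1/r)/\xi=\lambda-w_{n-1}'/w_{n-1}$. Moreover, $\beta$ is a constant multiple of $r^2/w_{n-1}$. The bracket therefore equals $\beta(\lambda-2r'/r)$, which is nonpositive by (\ref{eq:r}). So $R(S)-R(T)$ has nonpositive coordinates. By the definition of $R$,
\begin{equation}
\begin{split}
\dd B={}&\big(sB-B_1K_S+F+R(S)-R(T)\big)\dd t\\
&+\beta(S)p_{n-1}(Ss)\,\dd\theta_S-\beta(T)p_{n-1}(Ts)\,\dd\theta_T.
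\end{split}
\label{eq:dB}
\end{equation}
Thus $\dd b_k\le(\mathcal Lb)_k+[F]_k\,\dd t$, except for an extra term $\beta(S)\,\dd\theta_S$ when $k=n-1$.

\medskip
{\bf Step 4: the maximum.}
Suppose $b_{n-1}>a_{n-1}$, that is, $\Phi(S)-\Phi(T)>|x_1|+N$. Then $S>T$ and
\[
|\sigma|\le|\tilde\sigma|+|x_1|+N<\Phi(S).
\]
The hypothesis on the floors gives $S>\delta$. So $\theta_S$ is locally constant, and the extra term vanishes.

Now $\dd m_k=\dd a_k$ on $\{a_k\ge b_k\}$, and $\dd m_k=\dd b_k$ elsewhere. Since $\mathcal L$ has nonnegative off-diagonal coefficients, $m$ satisfies (\ref{eq:a}) in place of $a$. By (\ref{eq:mass}),
\[
\dd D_N\le\Big[-\lambda D_N+F(-\lambda)-\frac{(n+1)w_n}S\,m_{n-1}\Big]\dd t+C_1NS^{-n}(\dd t+\dd\theta_S).
\]
By (\ref{eq:Phi}) and (\ref{eq:F}), $(n+1)w_nb_{n-1}/S=F(-\lambda)$. As $m_{n-1}\ge b_{n-1}$, this proves (\ref{eq:key}) with $\varepsilon=0$.

Finally, let $\tilde\tau\equiv0$ and $|\dot{\tilde z}_n|\le L$. Then $F=\varrho\,p_0$ and $\dd\theta_T=\dd t$. The forcing $[F]_0=\varrho$ can be replaced by $L$ for $a_0$. By (\ref{eq:dB}), it can be replaced by $\varrho-\beta(0)=\varrho/(n+1)$ for $b_0$. Since $w_0=1$, the stated value of $\varepsilon$ follows. \qed
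\end{pf}

\subsection{Small Time Constants}

\begin{lem}\label{lem:small}
Let $h>0$, $S(t)\le h\le\min\{t,\tau_*/4\}$ and $N\le\varrho h^n$. Then $|x_i(t)|\le C\varrho h^{n+1-i}$ for all $i$. If moreover $S(t)=h$, then $D_N(t)\le C\varrho h$.
\end{lem}
\begin{pf}
Since $\theta_S$ is nondecreasing, $S\le2h\le\tau_*/2$ on $[t-h,t]$. On that interval, the bounds $|\sigma|\le\Phi(\tau)$ and $|\tilde\sigma|\le\Phi(\tilde\tau)$ give
\[
|x_1|\le C\varrho h^n,\qquad |\dot x_i-x_{i+1}|\le C\varrho h^{n-i}\quad(x_{n+1}:=0).
\]
Rescale the interval to $[0,1]$ and divide $x_i$ by $\varrho h^{n+1-i}$. The result is a chain of integrators whose first state and whose inputs are bounded by $C$. By observability, its whole state is bounded by $C$. If $S(t)=h$, it follows that $a_k\le C\varrho h$. Also $b_k\le\int_0^h\beta\le C\varrho h$. \qed
\end{pf}

\section{Proofs of Theorems~\ref{thm:inc} and~\ref{thm:exact}}\label{ap:main}

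{\bf Part A: Existence}
\medskip

If $\delta>0$, then $\psi$ is Lipschitz and $\tau\ge\delta$. The map $\sigma\mapsto\tau$ is causal and Lipschitz in the supremum norm, so Picard iteration gives a local solution. Considering $\tau\le\tau_*/2$ and $\tau>\tau_*/2$ separately shows that $|\sigma|/\tau^i$ is at most a constant times $1+|\sigma|$, uniformly in $\delta$. The solutions are thus global. On compact intervals, their $z$-components are bounded and Lipschitz uniformly in $\delta$.

For $\delta=0$, take floors tending to zero. Along a subsequence, $z$ converges locally uniformly, and by (\ref{eq:tau}) so does $\tau$. The first $n-1$ injections converge pointwise and boundedly. Along a further subsequence, the last injection converges weak-$*$. Its limit equals $\kappa_n\sigma/\tau^n$ where $\tau>0$, and has modulus at most $\varrho$ where $\tau=0$. So the limit is a solution.

\medskip
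{\bf Part B: Incremental Stability and Uniqueness}
\medskip

Let $N=0$, $\delta=\tilde\delta$ and $S(0)>0$. Put $D:=0$ when $S=0$. Suppose $S(t_0)=0$, so that $t_0>0$. Lemma~\ref{lem:small} with $h\to0$ gives $x(t_0)=0$, and with $h=S(t)$ it gives $D(t)\le C\varrho S(t)$ near $t_0$. Hence $D$ is continuous, and (\ref{eq:lower}) holds at all times.

By Lemma~\ref{lem:key}, $e^{\lambda t}D$ is nonincreasing on each component of $\{S>0\}$. Every component other than the first starts at a zero of $D$, so $D$ vanishes on it. Thus $D(t)\le e^{-\lambda t}D(0)$, which proves (\ref{eq:main}). The argument also shows that the two solutions coincide after any zero of $S$.

Uniqueness follows when $\tau(0)>0$. If the two initial states coincide and $S(0)=0$, extend $x$ by zero to negative times. The proof of Lemma~\ref{lem:small} then works without the restriction $h\le t$. So $D$ is continuous at $t=0$ as well, and $D\equiv0$.

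If $f$ has period $P$, apply (\ref{eq:main}) to a solution $X=(z,\tau)$ and its shift $X(\cdot+P)$. The series $\sum_j[X(t+(j+1)P)-X(t+jP)]$ converges geometrically. Hence $X(t+jP)$ tends to a $P$-periodic function whose distance from $X(t)$ is $\mathcal O(e^{-\lambda t})$. By (\ref{eq:main}), this function is the same for all solutions. This proves Theorem~\ref{thm:inc}(a) and (b).

\medskip
{\bf Part C: Different Inputs and Floors}
\medskip

Put $G:=D_N+C_1NS^{1-n}/(n-1)$. Since $\dd\theta_S=\dd S+\dd t$, Lemma~\ref{lem:key} gives, on $\{S>\max\{\delta,\tilde\delta\}\}$,
\begin{equation}
\dd G\le\big(-\lambda D_N-\varepsilon+2C_1NS^{-n}\big)\dd t.
\label{eq:G}
\end{equation}
With $h$ as in Theorem~\ref{thm:inc}(c), we have $N\le\lambda\varrho h^{n+1}\le\varrho h^n$. So $\dd G\le\lambda(C\varrho h-G)\,\dd t$ on $\{S>h\}$.

By Lemma~\ref{lem:small}, a component of $\{S>h\}$ that begins after time $h$ starts with $G\le C\varrho h$. It therefore keeps a bound of this form. On an unbounded component, $\limsup G\le C\varrho h$ whatever the starting value. At late times with $S\le h$, Lemma~\ref{lem:small} gives $\mathcal E\le C\varrho h$ directly. Together with (\ref{eq:lower}), this proves Theorem~\ref{thm:inc}(c).

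\medskip
{\bf Part D: Exactness and Accuracy}
\medskip

The pair $\tilde z_i=f_0^{(i-1)}$, $\tilde\tau\equiv0$ is a solution with input $f_0$ and floor zero. For this pair $S=\tau$, and the second statement of Lemma~\ref{lem:key} applies.

If $N=\delta=0$, then $\dd D\le-(\lambda D+\varepsilon)\,\dd t$ while $\tau>0$. So $\tau$ vanishes no later than the time stated in Theorem~\ref{thm:exact}(a). By Part~B, the two solutions coincide from then on.

For Theorem~\ref{thm:exact}(b), take $C_2:=\max\{1,4C_1\}$. Then $N\le\varrho h^n$, and (\ref{eq:G}) gives $\dd G\le-(\varepsilon/2)\,\dd t$ on $\{\tau>h\}$. Hence $\tau(t_1)\le h$ for some $t_1\ge h$. By Lemma~\ref{lem:small}, $G\le C\varrho h$ on every later component of $\{\tau>h\}$. There, (\ref{eq:lower}) gives first $\tau\le Ch$ and then $|x_i|\le C\varrho h^{n+1-i}$. At the remaining times after $t_1$, Lemma~\ref{lem:small} applies directly. \qed

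\section{Proof of Theorem~\ref{thm:plant}}\label{ap:plant}

Existence follows as in Part~A of \ref{ap:main}. The control is continuous because $|\sigma_\nu|/\tau\le\Phi(\tau)/\tau\to0$ as $\tau\to0$.

\medskip
{\bf Part A: Difference Dynamics}
\medskip

Put $q:=3k_p/\underline k_p\ge3$. For two solutions, define $S,T,\theta_S,\theta_T$ as before, and redefine $x$ by
\[
\bar\chi:=\chi-\tilde\chi,\qquad x_1:=\sigma-\tilde\sigma,\qquad
x_2:=C_\chi\bar\chi-\tfrac q3(v-\tilde v).
\]
By symmetry, consider times at which $S=\tau>0$. Put
\[
\ell:=\frac\varrho{6w_2},\qquad \vartheta:=\frac TS,\qquad H:=\ell(T)(S-T),\qquad
\Delta:=C_\chi(A_\chi\bar\chi+B_\chi x_1).
\]
Since $|\tilde\sigma_\nu|\le T^2\ell(T)$, equations (\ref{eq:err}) and (\ref{eq:ctrl}) give, for some $|\zeta|\le1$,
\begin{equation}
\begin{split}
\dot x_1&=x_2-2qx_1/S+2q\zeta\vartheta H+a_0x_1,\\
\dot x_2&=-2qx_1/S^2+2q\zeta(1+\vartheta)H/S+\Delta.
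\end{split}
\label{eq:x}
\end{equation}
This also holds at $T=0$.

Choose $\mu\in(1,2]$ with $\mu(\mu+1)=2q(\mu-1)$, which is possible by the intermediate value theorem. Then $g:=q-1-\mu\ge0$, and
\[
\mu(q+g)=2q,\qquad q(2-\mu)=\mu g.
\]
Define $\omega:=x_1/S$, $c:=x_2-\mu\omega$, and
\[
Y_0:=\frac12\int_T^S\frac\xi S\,\beta\,\dd\xi=\frac{\Phi(S)-\Phi(T)}S,\qquad
J:=\frac12\int_T^S\Big(1-\frac\xi S\Big)\beta\,\dd\xi.
\]
Put $Y:=\max\{|\omega|,Y_0\}$, $\lambda_1:=\lambda/16$ and $w:=1-\lambda_1S$. The incremental Lyapunov function is
\[
V:=\max\{V_1,V_2\},\qquad V_1:=|c|+\mu wY,\qquad V_2:=(q-1)w(Y+J).
\]
Let $\gamma:=(1+\lambda S/6)^{-1}$. Since $\lambda S<3-\sqrt3$,
\begin{equation}
w\ge0.9,\qquad 1-\gamma\ge2\lambda_1S,\qquad \gamma\le w^2.
\label{eq:num}
\end{equation}

\medskip
{\bf Part B: Decay of $V$}
\medskip

Write $\dd S=\dd\theta_S-\dd t$ and $\dd T=\dd\theta_T-\dd t$. We estimate the three contributions to $\dd V$ separately.

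The contribution of $\dd\theta_T$ is nonpositive, because $Y_0$ and $J$ decrease with $T$. As in Step~4 of Lemma~\ref{lem:key}, $\dd\theta_S=0$ on $\{Y_0>|\omega|\}$. Where $Y=|\omega|$,
\[
\partial_SV_1\le\frac{\mu|x_1|}{S^2}-\frac{\mu|x_1|}{S^2}=0,\qquad
\partial_S(|\omega|+J)=\frac{Y_0-|\omega|}S\le0.
\]
Since $w$ decreases with $S$, the contribution of $\dd\theta_S$ is nonpositive too.

For the rest of this part, a dot denotes the coefficient of $\dd t$, so that $\dot S=\dot T=-1$ and $\dot w=\lambda_1$. We omit the terms $a_0x_1$ and $\Delta$ for the moment. From (\ref{eq:x}),
\[
S\dot\omega=c-(q+g)\omega+2q\zeta\vartheta H,\qquad
S\dot c=-\mu c+q\zeta H\big[(2-\mu)(1+\vartheta)+\mu(1-\vartheta)\big].
\]
For $n=2$ we have $\beta=4\ell r$, so (\ref{eq:r}) gives $\beta(\xi)\ge4\ell(T)(1+\lambda\xi/2)$ on $[T,S]$. The mean of $\xi$ over $[T,S]$ is at least $S/3$ under each of the weights $\xi$ and $S-\xi$. Therefore
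\[
(1+\vartheta)H\le\gamma Y_0,\qquad (1-\vartheta)H\le\gamma J.
\]
Chebyshev's integral inequality, applied to the increasing functions $2\xi/S-1$ and $\beta$, gives $Y_0-J\ge\vartheta(Y_0+J)$. Hence $J\le Y_0$ and $2\vartheta H\le\gamma(Y_0-J)$. Also, $\beta'/\beta=r'/r-w_2'/w_2\ge3\lambda/2=24\lambda_1$. These facts yield
\begin{align*}
S\tfrac{\dd}{\dd t}|c|&\le-\mu|c|+\mu\gamma(gY+qJ),&
S\dot Y_0&\le-J-24\lambda_1SY_0,\\
S\tfrac{\dd}{\dd t}|\omega|&\le|c|-(q+g)|\omega|+q\gamma(Y-J),&
S\dot J&\le J-24\lambda_1SJ.
\end{align*}
For the right column, use $S-\xi$ as the integration variable and note that $S-T$ is constant. The condition $V_1\ge V_2$ is equivalent to $|c|\ge w(gY+(q-1)J)$. We check four cases, using (\ref{eq:num}), $J\le Y$ and $q\ge3$.

\emph{Case 1: $V=V_1$ and $Y=|\omega|$.} Then
\begin{align*}
S\dot V_1/\mu&\le-\lambda_1S|c|+g(\gamma-w)Y+q\gamma\lambda_1SJ-wq(1-\gamma)Y+\lambda_1SY\\
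&\le-\lambda_1S\big(|c|+(0.8q-1)Y\big)\le-\lambda_1S(|c|+Y).
\end{align*}

\emph{Case 2: $V=V_1$ and $Y=Y_0$.} The lower bound on $|c|$ gives
\begin{align*}
S\dot V_1/\mu&\le-(1-\gamma/w)|c|+(\gamma-w)J-(24w-1)\lambda_1SY\\
&\le-\lambda_1S(|c|+Y).
\end{align*}

\emph{Case 3: $V=V_2$ and $Y=|\omega|$.} Now $|c|\le gY+(q-1)J$, so
\[
S(\dot Y+\dot J)\le-q(1-\gamma)(Y-J)-24\lambda_1SJ\le-6\lambda_1S(Y+J).
\]

\emph{Case 4: $V=V_2$ and $Y=Y_0$.} Here $\dot Y+\dot J\le-24\lambda_1(Y+J)$.

Since $\mu>1$ and $\dot w/w\le2\lambda_1$, every case gives $\dot V\le-\lambda_1V$. The omitted terms add $a_0\omega$ to $\dot\omega$ and $\Delta-\mu a_0\omega$ to $\dot c$. Consequently, on $\{S>0\}$,
\begin{equation}
\dd V\le\big[-(\lambda_1-3|a_0|)V+|\Delta|\big]\dd t,\qquad |x_1|\le2V/\lambda.
\label{eq:V}
\end{equation}

\medskip
{\bf Part C: Small Gain and Exactness}
\medskip

Put $V:=0$ when $S=0$. The argument of Lemma~\ref{lem:small} applies to the present $x$, with a constant that also depends on $q$, $a_0$ and a local bound on $\Delta$. Near a zero of $S$ it gives $x_1=\mathcal O(S^2)$ and $x_2=\mathcal O(S)$, so $V$ is continuous.

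Take $\lambda_1\ge3|a_0|$. On any time interval, integrate (\ref{eq:V}) from the last zero of $S$, or from the left endpoint if there is no zero. This shows that the upper right Dini derivative of $V$ obeys (\ref{eq:V}) at all times.

Since $A_\chi$ is Hurwitz, there are a quadratic norm $\|\cdot\|$ and constants $\alpha,M>0$ such that
\[
\tfrac{\dd}{\dd t}\|\bar\chi\|\le-2\alpha\|\bar\chi\|+M|x_1|,\qquad
|\Delta|\le M(\|\bar\chi\|+|x_1|),\qquad |a_0|\le M.
\]
These constants do not depend on $k_p$ and are uniform over compact parameter sets. Choose $\lambda_0$ so that
\[
\frac{\lambda_0}{16}\ge\alpha+3M+\frac{2M(1+M/\alpha)}{\lambda_0}.
\]
Then $W:=V+(M/\alpha)\|\bar\chi\|$ satisfies $W(t)\le e^{-\alpha t}W(0)$ for every $\lambda\ge\lambda_0$.

Up to constant factors, $W$ bounds $\bar\chi$, $x_1$, $x_2$ and $S-T$, and hence also $v-\tilde v$. It bounds $u-\tilde u$ as well, because
\[
|\sigma_\nu/\tau-\tilde\sigma_\nu/\tilde\tau|\le|\omega|+\vartheta H\le2Y.
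\]
This proves uniqueness and the estimate in (b). The periodic statement follows by comparing a solution with its shift, as in \ref{ap:main}.

Under the hypotheses of (c), the choice $\tilde y=y_m$, $\tilde\eta=\eta_m$, $\tilde v=-\underline k_pu_{eq}$, $\tilde\tau\equiv0$ is a solution. For it, $|\zeta|\le L/\varrho$ and $\dd\theta_T=\dd t$. The first fact improves the bound on $\dd V_1$ by $\frac q3(\varrho-L)\,\dd t$. The second improves the bound on $\dd V_2$ by $\frac12(q-1)w\beta(0)\,\dd t\ge0.6\varrho\,\dd t$. Therefore
\[
\dd V\le\big(|\Delta|-\min\{\varrho-L,\ 0.6\varrho\}\big)\dd t\qquad\text{on }\{\tau>0\}.
\]
Since $W\to0$, we have $\Delta\to0$. At late times, $V$ thus decreases at a fixed positive rate whenever $\tau>0$. So $\tau$ reaches zero at such a time. It cannot leave zero afterwards, because $V$ would become negative. From then on $\sigma\equiv0$ and $\dot e=-l_0e$. \qed

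\end{document}
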